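\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\err}{\mathsf e}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\sign}{\operatorname{sign}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Policy-Distance and Active-Face Certificates at the True Margin}\\[0.35em]
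\large Dual-Free Same-Grid Verification for Bounded CRRA Portfolio Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resolution theorem of Huh (2026) certifies a policy tolerance or a binding portfolio constraint when a primal--dual residual is small enough. We show that this condition can fail for every dual in its class, even at the optimal policy, and we remove it. Our setting has CRRA risk aversion above one, wealth-independent coefficients, bounded rates, Sharpe ratios and portfolio volatilities, and a simulator that can be restarted from a given state and return shock. With no dual and no supplied curvature or variance bound, we compute a finite-sample radius between the true policy error $\err$ and $(1+\varepsilon)\err+\delta$. At any chosen state we also classify every constraint that is slack or strictly binding. At confidence $1-\alpha$, the radius costs $\delta^{-2}\log(2/\alpha)$ simulator calls times $O(1)+\log_2\log_2(2/\varepsilon)$ factors of order $nK^2$ up to logarithms, for $n$ assets and $K$ dates. The dimension of the market state does not enter. The exponent of $\delta$ and the confidence factor are optimal. Over general polytopes, an exponent of $n$ of order $\log\log(1/\varepsilon)$ is also necessary.
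\end{abstract}

\section{Introduction}

A portfolio rule $\pi$ obtained from a numerical solver is usually deployed without knowledge of the optimal rule $\pi^\star$. An audit should say how far apart the two are and which trading limits bind at $\pi^\star$. \citet{Huh2026} obtains both kinds of statement from the residual $\cR$ between a dual upper value and the value of $\pi$. Bellman curvature converts $\cR$ into a radius $\Rad^{\rm val}$ proportional to $\sqrt{\cR}$, and a constraint is declared binding when relaxing it gains more than $\cR$. Theorem~5 of that paper gives the path budgets. It assumes variance bounds, scales as $1/\alpha$ in the failure probability, and has resolving power when
\begin{equation}\label{eq:old}
\Rad^{\rm val}<\tau
\qquad\text{or, for a face,}\qquad
\text{relaxation gain}>\cR .
\end{equation}
The question of this paper is whether \eqref{eq:old} can be replaced by the facts being audited,
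\begin{equation}\label{eq:new}
\|\pi-\pi^\star\|<\tau
\qquad\text{or, for a face,}\qquad
\text{optimal multiplier}>0 .
\end{equation}

The two conditions differ for three reasons. First, a learned dual may be loose: the state-dependent $20$- and $50$-asset pilots of \citet{Huh2026} report radii $28.5$ and $44.8$ times the true error. Second, the dual class itself can have a gap on the grid. Proposition~\ref{prop:floor} gives a market in which $\pi=\pi^\star$, yet no dual in the class resolves the tolerance $1/10$ or a face with multiplier $1/5$. Third, an exact dual is not enough. In a Merton market, holding a small amount $a$ of a strictly excluded asset loses value of order $a$ \citep[Theorem~6]{Huh2026}. A value-based radius then has order $\sqrt a$, while the error has order $a$.

We prove that \eqref{eq:new} suffices in bounded models with simulator restarts (Theorem~\ref{thm:main}). The certificate measures the distance from $\pi$ to its $i$th policy improvement $\pi^i$. After a number of steps that depends neither on the grid nor on any dimension, the ratio $\|\pi^i-\pi^\star\|/\|\pi-\pi^\star\|$ decays doubly exponentially. The policy $\pi^i$ is never fitted or stored. Nested multilevel simulation evaluates it at the sampled states only. Each nesting level multiplies the cost by a power of the number of assets, and a lower bound shows that this growth is unavoidable over general polytopes.

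\paragraph{Relation to dual and a posteriori bounds.}
Artificial markets and information relaxations bound the value lost by a policy \citep{CK1992,HKW2006,BS2014}, and \citet{PR2020} derive a posteriori value errors from duality. The closest work is \citet{Huh2026}, from which we take the market, the occupancy norm, the two certification questions and a Hessian formula. Its sharpness result for the square-root law concerns scalar value information. It leaves aside certificates that use continuation information, as ours do. Estimating an error by the distance to a better approximation is the principle of hierarchical error estimators, which commonly assume a saturation inequality \citep{BankSmith1993}. Theorem~\ref{thm:contract} proves the inequality needed here. Reading active constraints from a projected gradient step is classical \citep{BM1988}.

\paragraph{Relation to policy iteration and nested simulation.}
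Policy iteration is a Newton method \citep{PB1979}. \citet{KSS2020} and \citet{PT2024} obtain geometric rates from backward equations, and \citet{GGKTZ2026} combine a global linear with a local quadratic remainder bound for viscous Hamilton--Jacobi equations. Our proof follows this two-phase pattern. What certification requires in addition is a same-grid bound relative to the deployed policy's own mean-square error. \citet{HKJ2026} prove convergence of continuous-time policy iterations for constrained CRRA portfolios. Multilevel Monte Carlo \citep{Giles2008} has been applied to policy improvement in stopping problems \citep{BLS2015} and, recursively, to nested expectations of fixed depth \citep{SW2023,SHK2026,SWB2026}. \citet{BJK2020} treat a class of deep nestings by multilevel Picard iteration. We use the recursive multilevel idea, nesting over improvement steps instead of dates. Our depth lower bound adapts the composition of moment-matching distributions from query complexity \citep{Sherstov2013}.

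\paragraph{Contributions.}
The following hold in the bounded model of Section~\ref{sec:setup}.
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{A radius that tracks the true error.} We give a finite-sample interval for $\|\pi-\pi^\star\|$ with any prescribed relative and additive accuracy, using no dual. One nesting level already gives a constant-factor radius at a cost nearly linear in the number of assets.
\item \textbf{Two-sided face inference.} Every slack row, and every row whose multiplier is necessarily positive, is classified. The confidence factor for $M$ states is $\log(2M/\alpha)$, whatever the number of rows.
\item \textbf{Limits of certification.} The margin exponent and the confidence factor cannot be improved. Over general polytopes, the exponent of the number of assets is optimal within a factor $2+o(1)$ along a sequence of accuracies tending to zero.
\end{enumerate}

\paragraph{Scope.}
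All statements refer to the discrete-time model. Our market assumptions hold in the one- and two-asset studies of \citet{Huh2026}, but they are stronger than the abstract variance hypotheses of its Theorem~5. The constants are not optimized and we report no experiments. When a tight dual is available, the residual certificate can be far cheaper than ours. The Electronic Companion contains the proofs.

\section{Same-grid market and simulator access}\label{sec:setup}

Let $h=T/K$ and $t_k=kh$. The return shocks $\Delta W_k\sim N(0,hI)$ are independent of the past. The market state $Y_k$ takes values in a Borel space and starts at a fixed point. Given the past and $\Delta W_k$, the next state has law $P_k(\cdot\mid Y_k,\Delta W_k)$. The coefficients $r_k\in\R$, $b_k\in\R^n$ and $A_k$ are Borel functions of $Y_k$, with $\Sigma_k=A_kA_k^\top\succ0$. Actions lie in a nonempty polyhedron $\cK=\{a:\Gamma a\le g\}$ with nonzero rows $\Gamma_j$. The action $a$ changes log wealth by
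\[
\ell_k(a)=\bigl(r_k+a^\top b_k-\tfrac12a^\top\Sigma_ka\bigr)h+a^\top A_k\Delta W_k .
\]
The objective is $J=\E\,U(X_K)$, where $U(x)=(1-x^{-\eta})/\eta$ and $\eta=\gamma-1>0$.

The deployed policy $\pi_k(X_k,Y_k)\in\cK$ is an arbitrary Borel feedback. Throughout, $X_k$ is the wealth generated by $\pi$, and $S_k=(X_k,Y_k)$. Other feedbacks are also written as functions of this same process $S$, whose law they do not affect.

At a given date and state put $|a|=(a^\top\Sigma_ka)^{1/2}$ and $|u|_*=(u^\top\Sigma_k^{-1}u)^{1/2}$. For fixed weights $\omega_k(s)>0$, let $\bar\rho$ be the probability measure on date--state pairs with
\[
\int\varphi\,d\bar\rho\ \propto\ \E\sum_{k<K}hX_k^{-\eta}\omega_k(S_k)\varphi_k(S_k).
\]
This is the form of the occupancy measures in \citet{Huh2026}. With $\|u\|^2=\int|u|^2d\bar\rho$, the true errors are
\[
\err=\|\pi-\pi^\star\|,
\qquad
\err_v=\|v^\top(\pi-\pi^\star)\|_{L^2(\bar\rho)}\quad(v\in\R^n).
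\]

\begin{assumption}[Bounded model]\label{ass}
A known $B\ge1$ satisfies $|r_k|\le B$, $|b_k|_*\le B$, $\sup_{a\in\cK}|a|\le B$ and $B^{-1}\le\omega_k\le B$ at every date and state.
\end{assumption}

No continuity in the state and no uniform eigenvalue bound is required. A procedure knows $\cK$ and can evaluate $r,b,A,\pi,\omega$. It sees the kernels only through \emph{calls}: given $(k,y,w)$, a call returns a fresh draw from $P_k(\cdot\mid y,w)$. A path costs $K$ calls. Budgets count calls in the worst case. Our procedures otherwise use only function evaluations, elementary random draws and convex quadratic programs.

\paragraph{Notation guide.}
The letters $C,c>0$ denote constants computable from $(\gamma,T,B)$ alone, and they may change from line to line. We write $\Pi$ for the projection onto $\cK$ in $|\cdot|$, and $\Pi_{-j}$ for the projection onto the polyhedron $\cK_{-j}$ with row $j$ deleted. The Euclidean norm is $|\cdot|_2$. The standard normal density and distribution function are $\phi$ and $\Phi$. RMSE means root-mean-square error.

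\section{Policy improvement as an error estimator}\label{sec:improve}

This section constructs the object that replaces the dual. Section~\ref{sec:contract} shows that a few improvement steps remove almost all of the policy error. Section~\ref{sec:oracle} bounds the cost of evaluating those steps at one state.

\subsection{Relative contraction in the occupancy norm}\label{sec:contract}

For bounded $\varphi$ define
\[
\cQ_k(s,a;\varphi)=\E\bigl[e^{-\eta\ell_k(a)}\varphi(S_{k+1})\mid S_k=s\bigr].
\]
The continuation coefficients of a $\cK$-valued feedback $u$ and of the optimum are given by $q^u_K=q^\star_K=1$ and
\[
q^u_k(s)=\cQ_k(s,u_k(s);q^u_{k+1}),
\qquad
q^\star_k(s)=\min_{a\in\cK}\cQ_k(s,a;q^\star_{k+1}).
\]
The last objective is strictly convex. By dynamic programming, its minimizer is the optimal action $\pi^\star_k(s)$, and the optimal value at wealth $x$ is $(1-x^{-\eta}q_k^\star)/\eta$.

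Suppressing $(k,s)$, write $F^\star=\cQ_k(s,\cdot\,;q^\star_{k+1})$ and $F^i=\cQ_k(s,\cdot\,;q^{\pi^i}_{k+1})$, where
\[
\pi^0=\pi,\qquad \pi^{i+1}_k(s)=\argmin_{a\in\cK}F^i(a).
\]
We also need the \emph{unprojected targets}
\begin{equation}\label{eq:target}
z^{i+1}=\pi^{i+1}-\frac{\Sigma^{-1}\nabla F^i(\pi^{i+1})}{\eta h},
\qquad
z^\star=\pi^\star-\frac{\Sigma^{-1}\nabla F^\star(\pi^\star)}{\eta h}.
\end{equation}
First-order optimality gives $\pi^i=\Pi z^i$ and $\pi^\star=\Pi z^\star$.

\begin{theorem}[Relative contraction]\label{thm:contract}
Under Assumption~\ref{ass}, every deployed policy satisfies
\begin{equation}\label{eq:onestep}
c\,\err\le\|\pi-\pi^1\|\le C\,\err .
\end{equation}
There is an integer $i_\star=i_\star(\gamma,T,B)\ge1$ such that, for all $i\ge i_\star$,
\begin{equation}\label{eq:contract}
\|\pi^i-\pi^\star\|\le2^{-2^{i-i_\star}}\err,
\qquad
\sup_{k,s}|z^i_k(s)-z^\star_k(s)|\le\sqrt K\,2^{-2^{i-i_\star}} .
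\end{equation}
\end{theorem}

The first bound in \eqref{eq:contract} is proportional to $\err$ even when $\pi$ makes large errors on rarely visited states or misses a binding face. The number of steps therefore depends on the relative accuracy requested, and not on how small $\err$ is.

\subsection{Multilevel evaluation at one state}\label{sec:oracle}

The gradient of $F^i$ is an expectation over one continuation path that involves the later actions of $\pi^i$. We estimate those actions recursively, using coarse estimates on most paths and accurate ones on few. Projected gradient steps then locate the minimizer.

\begin{proposition}[Pointwise evaluation]\label{prop:oracle}
Under Assumption~\ref{ass}, for every $i\ge1$, $\delta\in(0,1]$ and $(k,s)$, there is an estimator with $\E|\widehat z-z^i_k(s)|^2\le\delta^2$ that uses at most
\[
\delta^{-2}\bigl[CnK^2i^3\log^3(2nK/\delta)\bigr]^i
\]
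calls.
\end{proposition}

\section{From improved policies to policy-distance and active-face certificates}\label{sec:main}

We first express the status of a constraint through a Lipschitz function of $z^\star$. We then state the finite-sample theorem for both kinds of certificate.

\subsection{Signed face margins}

Fix $(k,s)$. An optimal multiplier at unit wealth is a vector $\lambda\ge0$ with $\Gamma^\top\lambda=-\nabla F^\star(\pi^\star)/\eta$ and $\lambda^\top(g-\Gamma\pi^\star)=0$. Call row $j$ \emph{strictly binding} if $\lambda_j>0$ for every such vector. Define
\[
m_j(z)=\frac{\Gamma_j\Pi_{-j}z-g_j}{|\Gamma_j^\top|_*},
\qquad
m_j^\star=m_j(z^\star).
\]

\begin{proposition}[Meaning of the margin]\label{prop:margin}
The map $m_j$ is $1$-Lipschitz in $|\cdot|$. Row $j$ is slack at $\pi^\star$ if and only if $m_j^\star<0$. It is strictly binding if and only if $m_j^\star>0$. If relaxing row $j$ at the current date increases the optimal value, then $m_j^\star>0$.
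\end{proposition}

For a binding no-short row on a single asset with volatility $\sigma_S$ and a positive cap, $m_j^\star=\lambda_j/(h\sigma_S)$. The margin is thus a multiplier per unit of time.

\subsection{Finite-sample validity and resolution}

For constants $i_0$ and $C$ put
\begin{equation}\label{eq:budget}
i(\varepsilon)=i_0+\Bigl\lceil\log_2\log_2\frac2\varepsilon\Bigr\rceil,
\qquad
N_i(\delta,\alpha)=\frac{\log(2/\alpha)}{\delta^2}\Bigl[CnK^2i^3\log^6\frac{2nK}\delta\Bigr]^i .
\end{equation}

\begin{theorem}[Certification at the true margin]\label{thm:main}
Under Assumption~\ref{ass} there are $i_0$ and $C$, depending only on $(\gamma,T,B)$, with the following property. For every deployed policy, all $\varepsilon,\delta\in(0,1]$ and all $\alpha\in(0,1/2]$, each of the following conclusions holds with probability at least $1-\alpha$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
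\item \emph{Policy distance.} From $N_{i(\varepsilon)}(\delta,\alpha)$ calls one obtains radii with
\[
(1-\varepsilon)\err-\delta\le\underline{\Rad}\le\err\le\overline{\Rad}\le(1+\varepsilon)\err+\delta .
\]
\item \emph{One nesting level.} From $N_1(\delta,\alpha)$ calls one obtains a radius in $[\err,\,C\err+\delta]$.
\item \emph{Directions.} Given $v\ne0$ and a finite $\chi_v\ge\sup_{k,s}v^\top\Sigma_k^{-1}v$, from $N_{i(\delta)}(\delta,\alpha)$ calls one obtains $\widehat\err_v$ with $|\widehat\err_v-\err_v|\le\sqrt{\chi_v}\,\delta$.
\item \emph{Faces.} Given any $M$ date--state pairs, from $M\,N_{i(\delta/K)}(\delta,\alpha/M)$ calls one obtains estimates with $|\widehat z-z^\star|\le\delta$ at all of them. Declare row $j$ binding if $m_j(\widehat z)>\delta$ and slack if $m_j(\widehat z)<-\delta$. Then all declarations are correct, every row with $|m_j^\star|>2\delta$ is declared, and $|\Pi\widehat z-\pi^\star|\le\delta$.
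\end{enumerate}
\end{theorem}

Validity requires no margin. The next statement gives the power.

\begin{corollary}[Resolution]\label{cor:res}
Let $\Delta\in(0,1]$. On the events of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item if $\err\le\tau-\Delta$, then $\varepsilon=\Delta/(2\tau)$ and $\delta=\Delta/2$ give $\overline{\Rad}\le\tau$;
\item if $\err_v\le\tau-\sqrt{\chi_v}\,\Delta$, then $\delta=\Delta/2$ gives $\widehat\err_v+\sqrt{\chi_v}\,\delta\le\tau$;
\item if $|m_j^\star|\ge\Delta$, then $\delta=\Delta/3$ classifies row $j$.
\end{enumerate}
For fixed $(\gamma,T,B,n,K,\tau,M)$, each budget is at most $\Delta^{-2-o(1)}\log(2/\alpha)$ as $\Delta\to0$.
\end{corollary}

At a fixed relative margin $\Delta/\tau$, the depth in (a) is constant. The budget is then $\tau^{-2}$ times a polynomial in $n$ and $K$, up to logarithms.

\begin{remark}[Comparison with the residual certificate]
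Suppose Assumption~\ref{ass} holds and both methods use the same occupancy weights. The value-based radius bounds the true error, so the first condition in \eqref{eq:old} implies a positive margin in (a) or (b). The second condition implies $m_j^\star>0$ by Proposition~\ref{prop:margin}. Hence Corollary~\ref{cor:res} resolves every tolerance and face that Theorem~5 of \citet{Huh2026} resolves. It also certifies slackness and the violation of a tolerance. Proposition~\ref{prop:floor} shows that the inclusion is strict already for tolerances and binding faces.
\end{remark}

\section{Limits of certification}\label{sec:limits}

We first show that better training cannot always repair the residual certificate. We then bound the cost of every simulation-based certificate from below. The first two results use one family of markets:
\begin{equation}\label{eq:family}
\begin{gathered}
\gamma=T=K=B=2,\quad n=1,\quad A_k=X_0=\omega_k=1,\quad \cK=\{a:-a\le0,\ a\le1\},\quad \pi\equiv0,\\
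r_0=b_1=0,\quad b_0=b,\quad e^{-r_1}=1+Y_1/2,\quad Y_1\in\{\pm1\},\quad \E[Y_1\mid\Delta W_0]=\vartheta\sign\Delta W_0 .
\end{gathered}
\end{equation}

\subsection{A residual floor at the optimal policy}

The deflators of \citet{Huh2026} have $H_0=1$ and
\begin{equation}\label{eq:deflator}
H_{k+1}=H_k\exp\bigl\{-(r_k+g^\top\mu_k)h-\theta_k^\top\Delta W_k-\tfrac12|\theta_k|_2^2h\bigr\}\Lambda^\perp_{k+1}.
\end{equation}
Here $\mu_k\ge0$ is predictable and $\theta_k=A_k^\top\Sigma_k^{-1}(b_k-\Gamma^\top\mu_k)$. Given the past, $\Lambda^\perp_{k+1}>0$ has mean one and is independent of the return shock. The residual is $\cR=\E\,U^\star(yH_K)+yX_0-J(\pi)$, where $y>0$ and $U^\star(z)=\sup_{x>0}\{U(x)-zx\}$.

For one asset, $\Rad^{\rm val}=(2\chi\cR/\mathcal W)^{1/2}$. In this formula $\mathcal W$ is the mass of a weighted occupancy measure $\rho$, and $\chi=\operatorname{ess\,sup}1/\mathsf C$ for a curvature field $\mathsf C$. As in Proposition~4 of that paper, $\mathsf C\,d\rho$ is at most the Bellman action curvature times the visitation law of $\pi$.

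\begin{proposition}[Floor of the residual certificate]\label{prop:floor}
In \eqref{eq:family} take $\vartheta=-1$ and $b=\phi(0)-1/5$. Then $\pi=\pi^\star$, and the initial no-short row has multiplier and margin $1/5$. Every deflator \eqref{eq:deflator} and every $y>0$ give $\cR>1/50$ and $\Rad^{\rm val}>1/10$. Every relaxation of that row gains less than $1/50$.
\end{proposition}

\subsection{Margin and confidence}

\begin{proposition}[Optimal margin exponent]\label{prop:lower}
Let $0<\Delta\le\tau\le1/24$ and $\alpha<1/4$. Suppose a procedure, on the family \eqref{eq:family} and with error probability at most $\alpha$, distinguishes $\err\le\tau-\Delta$ from $\err>\tau$, or distinguishes $m_j^\star\ge\Delta$ from $m_j^\star<0$ for the initial no-short row. Then its budget is at least $c\,\Delta^{-2}\log(1/(4\alpha))$.
\end{proposition}

The bound counts all calls, including any spent on training a dual.

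\subsection{Necessity of doubly logarithmic depth}

\begin{theorem}[Dependence on the number of assets]\label{thm:depth}
There are absolute constants $c_0\in(0,1)$ and $n_0$ with the following property. Let $D\ge1$, $K=D+2$, $n\ge n_0$ and $\varepsilon_D=(c_0/K)^{2^D}$. Consider all polytopes, markets and policies with these $n$ and $K$ that satisfy Assumption~\ref{ass} with $(\gamma,T,B)=(2,1,2)$. If a procedure returns, on each of them, a radius in $[\err,(1+\varepsilon_D)\err+\varepsilon_D]$ with probability at least $3/4$, then its budget is at least $(c_0\sqrt n)^D$.
\end{theorem}

We have $\log_2\log_2(1/\varepsilon_D)=(1+o(1))D$. At $\varepsilon=\delta=\varepsilon_D$, the best possible exponent of $n$ therefore lies between $\frac12-o(1)$ and $1+o(1)$ times $\log_2\log_2(1/\varepsilon)$. In particular, no budget polynomial in $(n,K,1/\varepsilon,1/\delta)$ achieves Theorem~\ref{thm:main}(i). The number of rows of the polytope is unrestricted in both theorems.

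\section{Discussion and conclusion}

In bounded CRRA models with simulator restarts, a tolerance can be certified whenever it holds strictly, and a row can be classified whenever it is slack or strictly binding. A dual is not needed. A constant-factor radius takes one nesting level and a budget nearly linear in the number of assets. A factor $1+\varepsilon$ takes doubly logarithmic depth, and Theorem~\ref{thm:depth} shows that the resulting order of the exponent of $n$ is inherent for general polytopes.

We have not determined the best dependence on $K$, closed the factor two in that exponent, or decided whether the simplex admits a jointly polynomial budget. Unbounded portfolio sets and wealth-dependent coefficients are outside our analysis.

\clearpage
\begin{center}{\LARGE\bfseries Electronic Companion}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
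\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

Section~\ref{ec:aux} collects four auxiliary estimates, and Section~\ref{ec:proofs} proves the results of the main text. Assumption~\ref{ass} is in force throughout, and sums over dates end at $K-1$.

\section{Auxiliary estimates}\label{ec:aux}

\subsection{The tilted law and one-step bounds}

Put $f_k(a)=r_k+a^\top b_k-\frac\gamma2|a|^2$. Then
\begin{equation}\label{eq:tilt}
e^{-\eta\ell_k(a)}=e^{-\eta hf_k(a)}\Lambda_k^a,
\qquad
\Lambda^a_k=\exp\bigl\{-\eta a^\top A_k\Delta W_k-\tfrac12\eta^2h|a|^2\bigr\}.
\end{equation}
On $\cK$ we have $|f_k|+|\nabla f_k|_*\le C$, and $\Lambda_k^a$ has conditional mean one. Hence $c\le q^u_k\le C$ for every $\cK$-valued feedback $u$, including $\pi^\star$.

Let $\widetilde{\mathbb P}$ have density $\prod_k\Lambda_k^{\pi_k}$, and let $\tE_k$ be its conditional expectation at date $k$. Under this law $S$ is Markov, the kernels $P_k$ are unchanged, and $\Delta W_k$ is conditionally $N(-\eta hA_k^\top\pi_k,hI)$. By \eqref{eq:tilt}, $\bar\rho$ is obtained by drawing a uniform date $k$ and a $\widetilde{\mathbb P}$-path, and reweighting by
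\[
\omega_k(S_k)\exp\Bigl\{-\eta h\sum_{j<k}f_j(\pi_j)\Bigr\}\in[c,C].
\]
Thus rejection sampling draws from $\bar\rho$ with at most $CK$ expected calls, and
\begin{equation}\label{eq:normeq}
c\|u\|^2\le\tE\sum_kh|u_k|^2\le C\|u\|^2 .
\end{equation}

For a bounded function $\varphi$ of $S_{k+1}$, define the conditional seminorm
\[
\zeta_k(\varphi)^2=h\,\tE_k\varphi^2+\widetilde{\operatorname{Var}}_k\varphi .
\]

\begin{lemma}[One step]\label{lem:step}
Let $F=\cQ_k(s,\cdot\,;\varphi)$ and $a\in\cK$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|F(a)-\tE_k\varphi|+|\nabla F(a)|_*\le C\sqrt h\,\zeta_k(\varphi)$.
\item If $\varphi$ lies between two positive constants that depend only on $(\gamma,T,B)$, then $ch\Sigma_k\preceq\nabla^2F(a)\preceq Ch\Sigma_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\widetilde{\mathbb P}$, the vector $Z=(\Delta W_k+\eta hA_k^\top\pi_k)/\sqrt h$ is standard normal. With $t=-\eta\sqrt hA_k^\top(a-\pi_k)$, put $\Upsilon=\Lambda_k^a/\Lambda_k^{\pi_k}=\exp(t^\top Z-|t|_2^2/2)$. Then
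\[
F(a)=e^{-\eta hf_k(a)}\bigl\{\tE_k\varphi+\widetilde{\operatorname{Cov}}_k(\Upsilon,\varphi)\bigr\}.
\]
Since $|t|_2\le C\sqrt h$, the variance of $\Upsilon$ is $e^{|t|_2^2}-1\le Ch$. The derivative of $\Upsilon$ along a $|\cdot|$-unit vector is $\dot t^\top(Z-t)\Upsilon$ with $|\dot t|_2=\eta\sqrt h$. Its second moment is $e^{|t|_2^2}\{|\dot t|_2^2+(\dot t^\top t)^2\}\le Ch$. Finally, $e^{-\eta hf_k}-1$ and its gradient are at most $Ch$ in size. Cauchy--Schwarz gives both bounds.

(b) As in \citet[Proposition~S2]{Huh2026},
\[
\nabla^2F(a)=\E_k\bigl[\varphi\,e^{-\eta\ell_k(a)}\{\eta h\Sigma_k+\eta^2\nabla\ell_k(a)\nabla\ell_k(a)^\top\}\bigr].
\]
The first term gives the lower bound. Under the density $\Lambda_k^a$, the vector $\nabla\ell_k(a)$ is $N(h\nabla f_k(a),h\Sigma_k)$. Its second-moment matrix is at most $Ch\Sigma_k$, which gives the upper bound.
\end{proof}

\subsection{Backward stability and an energy inequality}

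The next two lemmas are grid versions of the usual a priori estimate for backward equations and of a Fefferman-type inequality for BMO martingales; compare \citet{DT2010}.

\begin{lemma}[Backward stability]\label{lem:back}
Let $\psi_j$ and $d_j\ge0$ be bounded functions of $S_j$, with $\psi_K=0$. Write $\zeta_j=\zeta_j(\psi_{j+1})$, and suppose that for all $j<K$,
\[
|\psi_j-\tE_j\psi_{j+1}|\le d_j+C_0\sqrt h\,\zeta_j,\qquad C_0\ge1 .
\]
Then $\tE_k\sum_{j\ge k}\zeta_j^2\le C\,\tE_k\bigl(\sum_{j>k}d_j\bigr)^2$, with $C$ depending only on $C_0$ and $T$.
\end{lemma}

\begin{proof}
By truncation, write $\psi_j-\tE_j\psi_{j+1}=d_j'+d_j''$ with adapted terms $|d_j'|\le d_j$ and $|d_j''|\le C_0\sqrt h\,\zeta_j$. Put $p_j=\tE_j\sum_{l\ge j}d_l'$, $w_j=\psi_j-p_j$ and $I=\tE_k(\sum_{j>k}d_j)^2$.

For $j\ge k$, Jensen's inequality gives $\tE_kp_{j+1}^2\le I$. Also, $p_{j+1}-\tE_jp_{j+1}$ is an increment of the martingale $\tE_j\sum_{l>k}d_l'$. Hence
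\begin{equation}\label{eq:ppart}
\tE_k\sum_{j\ge k}\zeta_j(p_{j+1})^2\le(T+1)I .
\end{equation}

Next, $w_K=0$ and $w_j=\tE_jw_{j+1}+d_j''$. Let $V_j=\widetilde{\operatorname{Var}}_jw_{j+1}$. Young's inequality with parameter $4C_0^2h$ gives
\[
w_j^2\le(1+4C_0^2h)(\tE_jw_{j+1}^2-V_j)+\bigl(\tfrac14+C_0^2h\bigr)\zeta_j^2 .
\]
Insert $\zeta_j^2\le2\zeta_j(p_{j+1})^2+2h\tE_jw_{j+1}^2+2V_j$, and use $hV_j\le h\tE_jw_{j+1}^2$. This yields
\[
w_j^2+\tfrac12V_j\le(1+Ch)\tE_jw_{j+1}^2+C\zeta_j(p_{j+1})^2 .
\]
Backward iteration and \eqref{eq:ppart} bound both $\max_{j\ge k}\tE_kw_j^2$ and $\tE_k\sum_{j\ge k}V_j$ by $CI$. Summing the bound on $\zeta_j^2$ finishes the proof.
\end{proof}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $x_j,y_j\ge0$ be bounded and adapted, with $\tE_j\sum_{l\ge j}x_l^2\le\beta$ for all $j$. Then
\[
\tE_k\Bigl(\sum_{j\ge k}x_jy_j\Bigr)^2\le4\beta\,\tE_k\sum_{j\ge k}y_j^2 .
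\]
\end{lemma}

\begin{proof}
Let $G_j=\sum_{l=k}^jx_ly_l$, $G_{k-1}=0$ and $G=G_{K-1}$. Summation by parts gives
\[
\tE_k\sum_{j\ge k}G_j^2x_j^2=\tE_k\sum_{l\ge k}(G_l^2-G_{l-1}^2)\,\tE_l\sum_{j\ge l}x_j^2\le\beta\,\tE_kG^2 .
\]
Since $G^2\le2\sum_{j\ge k}G_jx_jy_j$, Cauchy--Schwarz gives $\tE_kG^2\le2(\beta\,\tE_kG^2)^{1/2}(\tE_k\sum_{j\ge k}y_j^2)^{1/2}$.
\end{proof}

\subsection{Estimating a norm from noisy evaluations}

A small norm requires a very accurate estimate of its square. We shrink each noisy evaluation toward zero, so that both the bias and the standard deviation of the multilevel estimate are proportional to the norm.

\begin{lemma}[Norm estimation]\label{lem:norm}
Let $\varphi$ be a $[0,1]$-valued function of the date and state, let $\delta\in(0,1]$, and let $\mathsf c\ge K$. Suppose that for every $\delta'\in[\delta/144,1]$, each value of $\varphi$ can be estimated with RMSE at most $\delta'$ from $\mathsf c/\delta'^2$ calls. Then $\mathsf n=\|\varphi\|_{L^2(\bar\rho)}$ can be estimated within $\delta$, with probability at least $1-\alpha$, from $C\mathsf c\,\delta^{-2}\log^3(2/\delta)\log(2/\alpha)$ calls.
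\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(18/\delta)\rceil$. At a given point and for $1\le l\le L$, let $\widehat\varphi_l$ be the median of $CL$ independent estimates with RMSE at most $2^{-l-2}$. Put $\xi_l=(\widehat\varphi_l-2^{-l-1})_+$ and $\xi_0=0$. For each $l$, average $\xi_l^2-\xi_{l-1}^2$ over $L4^{L-l}$ fresh points drawn from $\bar\rho$. Let $\widehat V$ be the sum of the $L$ averages.

At most $L4^L$ medians are computed. By the Chebyshev and Hoeffding inequalities and a union bound, with probability at least $15/16$ all of them satisfy $|\widehat\varphi_l-\varphi|\le2^{-l-1}$. On that event $\xi_l\in[(\varphi-2^{-l})_+,\varphi]$. For the analysis, let $\xi_l'$ be $\xi_l$ clipped to this interval, and form $\widehat V'$ from the $\xi'_l$. Then $\widehat V=\widehat V'$ with probability at least $15/16$. Moreover,
\[
0\le\varphi^2-\xi_l'^2\le2^{1-l}\varphi\quad(0\le l\le L),
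\qquad\text{so}\qquad
|\xi_l'^2-\xi_{l-1}'^2|\le2^{2-l}\varphi .
\]
The means telescope and the levels are independent. Therefore
\[
|\E\widehat V'-\mathsf n^2|\le2^{1-L}\mathsf n,
\qquad
\operatorname{Var}\widehat V'\le\sum_{l=1}^L\frac{16\cdot4^{-l}\mathsf n^2}{L4^{L-l}}=16\cdot4^{-L}\mathsf n^2 .
\]
By Chebyshev's inequality, with probability at least $14/16$ we have $|\widehat V-\mathsf n^2|\le18\cdot2^{-L}\mathsf n\le\delta\mathsf n$. This implies $|(\widehat V_+)^{1/2}-\mathsf n|\le\delta$, also when $\mathsf n=0$.

The expected number of calls is at most $C\mathsf cL^34^L$. Stopping at sixteen times this bound, and returning zero in that case, leaves success probability at least $13/16$. The median of $C\log(2/\alpha)$ independent runs has the stated properties.
\end{proof}

\section{Full proofs}\label{ec:proofs}

\subsection{Proof of Theorem~\ref{thm:contract}}

Put
\[
\psi^i=q^{\pi^i}-q^\star,\qquad
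\zeta^i_k=\zeta_k(\psi^i_{k+1}),\qquad
\cE^i_k=\tE_k\sum_{j\ge k}(\zeta_j^i)^2,\qquad
\beta_i=\sup_{k,s}\cE_k^i(s).
\]
Conditional statements are read for the chain restarted from an arbitrary state.

\emph{Step 1: one improvement.}
Fix $(k,s)$ and let $d^i_k=F^\star(\pi^{i+1})-F^\star(\pi^\star)$. We have $F^i(\pi^{i+1})\le F^i(\pi^\star)$ and $F^i-F^\star=\cQ_k(s,\cdot\,;\psi^i_{k+1})$. Lemma~\ref{lem:step} and the optimality of $\pi^\star$ give
\[
ch|\pi^{i+1}-\pi^\star|^2\le d_k^i\le(F^i-F^\star)(\pi^\star)-(F^i-F^\star)(\pi^{i+1})\le C\sqrt h\,\zeta_k^i\,|\pi^{i+1}-\pi^\star| .
\]
Since also $|\pi^{i+1}-\pi^\star|\le2B$, it follows that
\begin{equation}\label{eq:greedy}
h|\pi^{i+1}-\pi^\star|^2\le C(\zeta^i_k)^2,
\qquad
0\le d^i_k\le C\min\{(\zeta_k^i)^2,\sqrt h\,\zeta^i_k\}.
\end{equation}
The same lemma gives $|\nabla F^i(\pi^{i+1})-\nabla F^\star(\pi^\star)|_*\le C\sqrt h\,\zeta_k^i+Ch|\pi^{i+1}-\pi^\star|$. With \eqref{eq:target} and \eqref{eq:normeq}, we obtain
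\begin{equation}\label{eq:transfer}
\|\pi^{i+1}-\pi^\star\|^2\le C\cE^i_0(S_0),
\qquad
|z^{i+1}-z^\star|^2\le CK\beta_i .
\end{equation}

\emph{Step 2: the initial energy.}
For any feedback $u$, Lemma~\ref{lem:step}(a) and $\zeta_k(1)=\sqrt h$ give
\[
|q^u_k-\tE_kq^u_{k+1}|\le Ch+C\sqrt h\,\zeta_k(q^u_{k+1}-1).
\]
Lemma~\ref{lem:back}, applied to $q^u-1$, then shows
\begin{equation}\label{eq:bmo}
\tE_k\sum_{j\ge k}\zeta_j(q^u_{j+1})^2\le C .
\end{equation}
Taking $u=\pi$ and $u=\pi^\star$ gives $\beta_0\le C$.

Now let $u$ be either $\pi^\star$ or $\pi^1$. In both cases $F^0(u)\le F^0(\pi^\star)$. Since $\psi^0_k=F^0(\pi)-F^\star(\pi^\star)$ and $F^\star(\pi^\star)\le F^\star(\pi)$,
\[
\cQ_k(s,\pi;\psi^0_{k+1})\le\psi_k^0\le\cQ_k(s,\pi^\star;\psi^0_{k+1})+F^0(\pi)-F^0(u).
\]
By Lemma~\ref{lem:step}(a), $\psi^0$ satisfies the hypothesis of Lemma~\ref{lem:back} with $d_k=C\zeta_k(q^\pi_{k+1})\sqrt h\,|\pi_k-u_k|$. Lemma~\ref{lem:energy}, \eqref{eq:bmo} and \eqref{eq:normeq} yield
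\begin{equation}\label{eq:start}
\cE^0_0(S_0)\le C\min\{\err^2,\|\pi-\pi^1\|^2\}.
\end{equation}
By \eqref{eq:transfer}, $\|\pi^1-\pi^\star\|\le C\min\{\err,\|\pi-\pi^1\|\}$. The triangle inequality gives both sides of \eqref{eq:onestep}.

\emph{Step 3: two recursions.}
We have $\psi_k^{i+1}=\cQ_k(s,\pi^{i+1};\psi^{i+1}_{k+1})+d_k^i$. Lemmas~\ref{lem:step}(a) and~\ref{lem:back} therefore give $\cE_k^{i+1}\le C\,\tE_k(\sum_{j>k}d_j^i)^2$. The quadratic bound in \eqref{eq:greedy} and Lemma~\ref{lem:energy} show that, at every state,
\begin{equation}\label{eq:quad}
\cE^{i+1}_k\le C_1\beta_i\,\cE^i_k
\end{equation}
for a fixed constant $C_1$.

To use the linear bound in \eqref{eq:greedy}, note that
\[
\sum_{j>k}\frac h{\sqrt{t_j-t_k}}\le2\sqrt T,
\qquad
\sqrt{t_j-t_k}\le\sum_{k<l\le j}\frac h{\sqrt{t_l-t_k}} .
\]
Cauchy--Schwarz and an exchange of sums give
\begin{equation}\label{eq:lin}
\cE_k^{i+1}\le C\,\tE_k\sum_{j>k}\sqrt{t_j-t_k}\,(\zeta_j^i)^2\le C\sum_{l>k}\frac h{\sqrt{t_l-t_k}}\sup_s\cE^i_l(s).
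\end{equation}

\emph{Step 4: iteration.}
Let $\beta_i^{(\kappa)}=\sup_{k,s}e^{\kappa t_k}\cE_k^i(s)$ for $\kappa>0$. By \eqref{eq:lin},
\[
\beta^{(\kappa)}_{i+1}\le C\beta_i^{(\kappa)}\int_0^\infty t^{-1/2}e^{-\kappa t}dt\le2C\kappa^{-1/2}\beta^{(\kappa)}_i .
\]
Choose $\kappa$ so that the last factor is $1/2$. Then $\beta_i\le C2^{-i}$, so some $i_1=i_1(\gamma,T,B)$ has $C_1\beta_{i_1}\le1/2$. By \eqref{eq:quad}, $C_1\beta_{i_1+m}\le2^{-2^m}$ for all $m\ge0$. Multiplying the inequalities \eqref{eq:quad} at $S_0$ and using \eqref{eq:start} gives $\cE_0^{i_1+m}(S_0)\le C2^{-2^m}\err^2$.

For $i=i_1+m+1$, \eqref{eq:transfer} now gives \eqref{eq:contract} with $C_2\,2^{-2^{m-1}}$ in place of $2^{-2^{i-i_\star}}$. Choose $m_0\ge2$ with $C_2\le2^{2^{m_0-2}}$. For $m\ge m_0$ we have $C_2\,2^{-2^{m-1}}\le2^{-2^{m-2}}\le2^{-2^{m-m_0}}$. So $i_\star=i_1+m_0+1$ works. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

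We first treat one improvement. Suppose that a feedback $u$ has, at every date and state and for each $0\le l\le L$, a $\cK$-valued estimator with RMSE at most $2^{-l}$ and cost at most $\mathsf c4^l$, where $\mathsf c\ge1$. Fix $(k,s)$ and $a\in\cK$, and let $F=\cQ_k(s,\cdot\,;q^u_{k+1})$. Along a path of $S$ from $(k,s)$ under the original law,
\[
h^{-1}\nabla F(a)=\E[G\,\Xi_K],
\qquad
G=-\frac\eta he^{-\eta\ell_k(a)}\nabla\ell_k(a),
\qquad
\Xi_m=\prod_{k<j<m}e^{-\eta\ell_j(u_j(S_j))}.
\]
Under the Gaussian tilt proportional to $e^{-2\eta\ell_k(a)}$, the vector $\nabla\ell_k(a)$ has covariance $h\Sigma_k$ and a mean of $|\cdot|_*$-norm at most $Ch$. Hence $\E|G|_*^2\le CnK$.

\emph{Step 1: replacing the later actions.}
Define $\Xi^l_m$ like $\Xi_m$, on the same path, with each $u_j(S_j)$ replaced by a level-$l$ estimate $\widehat u_j$ computed from fresh calls. By \eqref{eq:tilt},
\[
\E_j\bigl[e^{-\eta\ell_j(a')-\eta\ell_j(a'')}\bigr]=\exp\bigl\{-\eta h(f_j(a')+f_j(a''))+\eta^2h\,a'^\top\Sigma_ja''\bigr\}.
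\]
On $\cK^2$ this function is at most $1+Ch$, and its first and second derivatives are at most $Ch$ in norm. Put $R=e^{-\eta\ell_j(u_j)}$ and $\widehat R=e^{-\eta\ell_j(\widehat u_j)}$. Conditionally on the past and on $\widehat u_j$, it follows that
\[
\E\widehat R^2\le1+Ch,\qquad
|\E\widehat R(\widehat R-R)|\le Ch|\widehat u_j-u_j|,\qquad
\E(\widehat R-R)^2\le Ch|\widehat u_j-u_j|^2 .
\]
Square the identity $\Xi^l_{j+1}-\Xi_{j+1}=(\Xi_j^l-\Xi_j)\widehat R+\Xi_j(\widehat R-R)$, and then average over $\widehat u_j$ as well. This gives
\[
\E_j(\Xi^l_{j+1}-\Xi_{j+1})^2\le(1+Ch)(\Xi^l_j-\Xi_j)^2+Ch4^{-l}\Xi_j^2 .
\]
Since $\E_{k+1}\Xi_j^2\le C$, iteration gives $\E_{k+1}(\Xi_K^l-\Xi_K)^2\le C4^{-l}$. The vector $G$ is known at date $k+1$, so
\begin{equation}\label{eq:couple}
\E|G\,\Xi_K|_*^2\le CnK,
\qquad
\E|G(\Xi^l_K-\Xi_K)|_*^2\le CnK4^{-l}.
\end{equation}

\emph{Step 2: the gradient.}
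Put $\Xi_K^{-1}=0$, where the superscript is a level index. For each $0\le l\le L$, average $(L+1)4^{L-l}$ independent copies of $G(\Xi_K^l-\Xi_K^{l-1})$. Let $\widehat G(a)$ be the sum of these averages. Its mean is $\E[G\,\Xi^L_K]$. By \eqref{eq:couple}, its squared bias for $h^{-1}\nabla F(a)$ and its variance are both at most $CnK4^{-L}$. One copy at level $l$ costs at most $K(1+2\mathsf c4^l)$ calls. So $\widehat G(a)$ costs at most $3\mathsf cK(L+1)^24^L$ calls.

\emph{Step 3: the minimizer and its target.}
Let $c_H$ and $C_H$ be the constants in Lemma~\ref{lem:step}(b). The map $a\mapsto\Pi(a-(C_Hh)^{-1}\Sigma_k^{-1}\nabla F(a))$ is a $(1-c_H/C_H)$-contraction of $\cK$. Its fixed point is the minimizer of $F$. Run $m$ steps from $\pi_k(s)$, each with a fresh $\widehat G$ in place of $h^{-1}\nabla F$. By Minkowski's inequality, the last iterate $\widehat a$ has RMSE at most
\[
2B(1-c_H/C_H)^m+C\sqrt{nK}\,2^{-L}.
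\]
The map $h^{-1}\nabla F$ is $C_H$-Lipschitz on $\cK$. So $\widehat z=\widehat a-\eta^{-1}\Sigma_k^{-1}\widehat G(\widehat a)$, with one more fresh gradient, estimates the unprojected target with at most $C$ times this RMSE.

Take $m=\lceil C_3\log(2/\delta)\rceil$ and the least $L$ with $2^L\ge C_3\sqrt{nK}/\delta$, for a large constant $C_3$. Then $\widehat z$ has RMSE at most $\delta$, and its cost is at most
\begin{equation}\label{eq:onelevel}
\mathsf c\,\delta^{-2}\cdot CnK^2\log^3(2nK/\delta).
\end{equation}
Its projection $\Pi\widehat z$ is a $\cK$-valued estimator of the improved action with RMSE at most $\delta$.

\emph{Step 4: recursion.}
The policy $\pi^0$ is evaluated exactly, so we may start with $\mathsf c=1$. Apply the construction $i$ times. Every accuracy requested is at least $\delta/(2C_3\sqrt{nK})^i$. Every logarithm in \eqref{eq:onelevel} is therefore at most $Ci\log(2nK/\delta)$. Each application multiplies $\mathsf c$ by at most $CnK^2i^3\log^3(2nK/\delta)$. \qed

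\subsection{Proof of Proposition~\ref{prop:margin}}

The Lipschitz bound follows from nonexpansiveness of $\Pi_{-j}$ and Cauchy--Schwarz.

The inequality $m_j^\star\le0$ says that $\Pi_{-j}z^\star\in\cK$, that is, $\Pi_{-j}z^\star=\Pi z^\star=\pi^\star$. By \eqref{eq:target}, this holds exactly when $-\nabla F^\star(\pi^\star)$ lies in the normal cone of $\cK_{-j}$ at $\pi^\star$. That cone is generated by the active rows other than $j$. So $m_j^\star\le0$ exactly when some optimal multiplier has $\lambda_j=0$, which proves the claim on strictly binding rows. In that case $\pi^\star$ also minimizes the convex function $F^\star$ over $\cK_{-j}$, so no relaxation of row $j$ increases the value.

If row $j$ is slack, then $\lambda_j=0$, so $\Pi_{-j}z^\star=\pi^\star$ and $m_j^\star<0$. Conversely, $m_j^\star<0$ gives $\Pi_{-j}z^\star=\pi^\star$ and hence $\Gamma_j\pi^\star<g_j$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:res}}

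Choose $i_0\ge i_\star$ with $2^{2^{i_0-i_\star}}\ge4B$. Then, for every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:depthchoice}
2^{-2^{i(\varepsilon)-i_\star}}\le(\varepsilon/2)^{2^{i_0-i_\star}}\le\frac\varepsilon{4B}.
\end{equation}
The functions $|\pi-\pi^i|/(2B)$ and $|v^\top(\pi-\pi^i)|/(2B\sqrt{\chi_v})$ take values in $[0,1]$. Substituting $\Pi\widehat z$ for $\pi^i$ estimates them with no larger RMSE than that of $\widehat z$. By Proposition~\ref{prop:oracle} and Lemma~\ref{lem:norm}, their $L^2(\bar\rho)$ norms can be estimated within $c\delta$, for any fixed constant $c$, with probability $1-\alpha$. The cost is at most $N_i(\delta,\alpha)$ once the constant in \eqref{eq:budget} is large enough.

(i) Let $i=i(\varepsilon)$, and let $\widehat\err$ be within $\delta/4$ of $\|\pi-\pi^i\|$. By \eqref{eq:contract} and \eqref{eq:depthchoice}, $|\widehat\err-\err|\le(\varepsilon\err+\delta)/4$. Set
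\[
\underline{\Rad}=\frac{\widehat\err-\delta/4}{1+\varepsilon/4},
\qquad
\overline{\Rad}=\frac{\widehat\err+\delta/4}{1-\varepsilon/4}.
\]
These numbers enclose $\err$, and each is within $\frac23(\varepsilon\err+\delta)$ of it.

(ii) With $c$ from \eqref{eq:onestep}, let $\widehat\err$ be within $c\delta/2$ of $\|\pi-\pi^1\|$. Then $\widehat\err/c+\delta/2\in[\err,C\err+\delta]$.

(iii) Let $i=i(\delta)$, and let $\widehat\err_v$ be within $\sqrt{\chi_v}\,\delta/2$ of $\|v^\top(\pi-\pi^i)\|_{L^2(\bar\rho)}$. That norm differs from $\err_v$ by at most $\sqrt{\chi_v}\,\|\pi^i-\pi^\star\|$. This is at most $\sqrt{\chi_v}\,\delta/2$, because $\err\le2B$.

(iv) For $i=i(\delta/K)$ we have $|z^i-z^\star|\le\delta/4$ everywhere. We use the majority selection of \citet{NY1983}. At each pair, draw $C\log(2M/\alpha)$ independent estimates of $z^i$ with RMSE at most $\delta/8$. Each is within $\delta/4$ of $z^i$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\alpha/M$. On that event some estimate is within $\delta/2$ of more than half of the estimates. Any such estimate $\widehat z$ is within $3\delta/4$ of $z^i$, because two majorities intersect. A union bound gives $|\widehat z-z^\star|\le\delta$ at all $M$ pairs. The remaining claims follow from Proposition~\ref{prop:margin} and nonexpansiveness of $\Pi$.

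Parts (a)--(c) of the corollary follow by substitution. With the other parameters fixed, the depth is $O(\log\log(1/\Delta))$ and the bracket in \eqref{eq:budget} is polylogarithmic in $1/\Delta$. Its power is therefore $\Delta^{-o(1)}$. \qed

\subsection{Proof of Propositions~\ref{prop:floor} and~\ref{prop:lower}}

In \eqref{eq:family} the date-one objective is $(1+Y_1/2)e^{a^2}$. So $\pi_1^\star=0$ and $q_1^\star=1+Y_1/2$. Write $w=\Delta W_0$. By \eqref{eq:tilt}, the date-zero objective is
\begin{equation}\label{eq:F0}
F(a)=e^{a^2-ab}\bigl\{1-\vartheta(\Phi(a)-\tfrac12)\bigr\},
\qquad F(0)=1,\qquad F'(0)=-b-\vartheta\phi(0).
\end{equation}

\emph{The floor.}
Here $F'(0)=1/5$. Thus $\pi^\star=0$ and $J(\pi)=0$, and the multiplier and margin both equal $1/5$. Since $\log F(a)=a^2/2-ab+\log\E[q_1^\star e^{-aw}]$, we have $(\log F)''\ge1$. Hence $F\ge e^{-1/50}$ on $\R$, and any relaxation gains less than $1/50$.

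We have $U^\star(z)=1-2\sqrt z$, so minimizing over $y$ gives $\cR\ge1-(\E\sqrt{H_2})^2$. In \eqref{eq:deflator}, $g^\top\mu_k\ge0$. Also $Y_1=-\sign w$ is a function of $w$. Apply Jensen's inequality to the second period and to $\Lambda_1^\perp$. With $\theta=\theta_0$, this gives
\begin{align*}
\E\sqrt{H_2}
&\le\E\bigl[e^{-\theta w/2-\theta^2/4}\sqrt{1+Y_1/2}\bigr]
=e^{-\theta^2/8}\bigl\{\sqrt{3/2}\,\Phi(\theta/2)+\sqrt{1/2}\,\Phi(-\theta/2)\bigr\}\\
&\le0.966\,(1+0.107|\theta|)\,e^{-\theta^2/8}\le0.966\,e^{0.023}.
\end{align*}
The second line uses $|\Phi(x)-\frac12|\le\phi(0)|x|$ and $1+x\le e^x$. Hence $\cR>0.022>1/50$.

The Bellman curvatures at $\pi$ are $F''(0)=2+b^2-2b\phi(0)\le2$ at date zero and $2q_1^\star$, with mean $2$, at date one. So $\mathcal W/\chi\le\int\mathsf C\,d\rho\le4$, and $(\Rad^{\rm val})^2\ge\cR/2>1/100$.

\emph{The lower bound.}
Take $b=0$. By \eqref{eq:F0}, a given $a\in[0,1/8]$ is the optimal initial action when
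\[
\vartheta=\vartheta(a):=\frac{2a}{\phi(a)+a(2\Phi(a)-1)} .
\]
This function is Lipschitz, with values in $[0,2/3]$. Since $X_0=X_1=1$, the error is $\err=a/\sqrt2$. For the policy problem, compare $a=\sqrt2(\tau-\Delta)$ with $a=\sqrt2(\tau+\Delta)$. For the face problem, compare $\vartheta=-\Delta/\phi(0)$, which has margin $\Delta$, with $\vartheta=\Delta/\phi(0)$, for which the row is slack.

In both cases the two markets differ only in $\vartheta$, by at most $C\Delta$, and $|\vartheta|\le2/3$. Whatever its input, a call therefore contributes Kullback--Leibler divergence at most $C\Delta^2$. By the chain rule, $N$ adaptive calls contribute at most $CN\Delta^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{Tsybakov2009}. Thus $4\alpha\ge e^{-CN\Delta^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}

We build a tree of market states, each with a hidden sign that determines whether trading is profitable there. The sign of a node can be learned only from the signs of order $\sqrt n$ of its children. Its effect on the value is at least a constant times the square of theirs. Put $\nu=n-1$, index the assets by $0,\ldots,\nu$, and take $A_k=I$, $X_0=1$, $\omega=1$ and $\pi\equiv0$. All constants below are absolute, and $\nu$ is large.

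\emph{Step 1: two cosets and a polytope.}
Let $t=\lfloor\nu/100\rfloor$ and $m=\lfloor\nu/8\rfloor$. We have $\sum_{l<t}\binom\nu l\le2^{0.081\nu}<2^m$. So the greedy Gilbert--Varshamov choice gives $x_1,\ldots,x_\nu\in\mathbb F_2^m$ of which any $t$ are linearly independent. Let
\[
\cC_+=\bigl\{((-1)^{u\cdot x_j})_{j\le\nu}:u\in\mathbb F_2^m\bigr\},
\]
a subgroup of $\{\pm1\}^\nu$ under coordinatewise multiplication. Since $2^me^{-\nu/8}<1$, Hoeffding's inequality gives a sign vector whose inner product with every element of $\cC_+$ is at most $\nu/2$. Let $\cC_-$ be its coset. Then
\begin{equation}\label{eq:far}
\xi^\top\xi'\le\nu/2\qquad(\xi\in\cC_-,\ \xi'\in\cC_+).
\end{equation}
Any $t$ coordinates of a uniform element of either coset are independent uniform signs. Hence every polynomial of degree at most $t$ has the same mean on $\cC_+$ and $\cC_-$. Let $\cK$ be the convex hull of $0$ and the points $(1,\xi'/\sqrt\nu)$ for $\xi'\in\cC_+$. Its elements have norm at most $\sqrt2$.

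Let $d$ be the largest odd integer not exceeding $\sqrt\nu$, and put $\mathsf T(x)=\sin(d\arcsin x)$. Up to sign this is a Chebyshev polynomial. It is odd, has degree $d$, and is bounded by one on $[-1,1]$. Let $\mathsf S$ be a sum of $\nu$ independent uniform signs and let $Z$ be standard normal. The central limit theorem and uniform integrability give
\[
\kappa:=2\phi(0)\,\E\bigl[\mathsf T(\mathsf S/\nu)\,\mathsf S/\sqrt\nu\bigr]\longrightarrow2\phi(0)\,\E[Z\sin Z]=2\phi(0)e^{-1/2}=0.48\ldots
\]
So we may assume $\kappa\in[2/5,1/2]$.

\emph{Step 2: a random market.}
For $k\le D$, the state $Y_k$ is a node at depth $k$ of a tree. Each internal node has children indexed by $(\mathsf s,\iota)\in\{\pm1\}^\nu\times\{1,\ldots,R\}$. The state moves to the child with $\mathsf s_j=-\sign\Delta W_{k,j}$ for $1\le j\le\nu$, and with $\iota$ uniform.

Give the root a sign, and generate the other signs from the top down. A node with sign $\sigma$ draws a hidden $\xi$ uniformly from $\cC_\sigma$. Given $\xi$, its children receive independent signs with means $\mathsf T(\xi^\top\mathsf s/\nu)$. All signs are drawn once, before the procedure starts, and they define one market. From a leaf, the state moves to $Y_{D+1}$ equal to the sign of that leaf.

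Set $r_k=0$ for $k\le D$ and $e^{-hr_{D+1}}=1-\varrho_DY_{D+1}$, with $\varrho_D=h/2$. Set $b_D=b_{D+1}=0$ and
\[
b_k=\bigl(-\tfrac34\kappa\varrho_{k+1}h^{-1/2},0,\ldots,0\bigr)\qquad(k<D).
\]
The numbers $\varrho_k\in(0,h/2]$ are defined in Step 3 and do not depend on the signs. Assumption~\ref{ass} holds with $B=2$. Only the transitions out of the leaves depend on the signs.

\emph{Step 3: the limit $R\to\infty$.}
Consider first the idealized recursion in which the average sign of each group of $R$ siblings is replaced by its mean. We show that it gives $q^\star_k=\bar q_k(1-\varrho_k\sigma)$ at every depth-$k$ node with sign $\sigma$, for some constant $\bar q_k>0$. At dates $D$ and $D+1$ the optimal action is zero, so this holds for $k=D$ with $\bar q_D=1$.

Suppose it holds at date $k+1$, and write $\varrho=\varrho_{k+1}$. In the variable $\bar a=\sqrt h\,a=(\bar a_0,\bar a')$, formula \eqref{eq:tilt} shows that the objective at a node with hidden vector $\xi$ is $\bar q_{k+1}F_\xi$, where
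\[
F_\xi(\bar a)=e^{|\bar a|^2+\frac34\kappa\varrho\bar a_0}\Bigl\{1-\varrho\,\E\,\mathsf T\bigl(\xi^\top\sign(Z+\bar a')/\nu\bigr)\Bigr\},
\qquad Z\sim N(0,I_\nu).
\]
Oddness of $\mathsf T$ gives $F_\xi(0)=1$. Differentiating the Gaussian density gives
\[
\nabla F_\xi(0)=\kappa\varrho\,\bigl(\tfrac34,\,-\xi/\sqrt\nu\bigr).
\]
The slope along $(1,\xi'/\sqrt\nu)$ is thus $\kappa\varrho(\frac34-\xi^\top\xi'/\nu)$.

If $\xi\in\cC_-$, all these slopes are positive by \eqref{eq:far}. By convexity, the minimizer is zero and the minimum is one.

If $\xi\in\cC_+$, the slope along $\xi'=\xi$ is at most $-\varrho/10$. Lemma~\ref{lem:step}(b) gives $cI\preceq\nabla^2F_\xi\preceq CI$ on $\sqrt h\,\cK$. A step $c\varrho\le\sqrt h$ in that direction is feasible, so the minimum is $1-\mathsf g$ with $\mathsf g\ge c\varrho^2$. Also $\mathsf g\le\varrho$, because $F_\xi\ge1-\varrho$ on $\sqrt h\,\cK$. By convexity, the minimizer has norm at least $\mathsf g/|\nabla F_\xi(0)|_2\ge c\varrho$. Multiplying $\bar a'$ coordinatewise by an element of $\cC_+$ preserves $\sqrt h\,\cK$ and the norm. So $\mathsf g$ and the norm of the minimizer are the same for all $\xi\in\cC_+$.

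The claim at date $k$ follows with $\bar q_k=\bar q_{k+1}(1-\mathsf g/2)$ and $\varrho_k=\mathsf g/(2-\mathsf g)\in[c\varrho_{k+1}^2,\varrho_{k+1}]$.

Iterating gives $c\varrho_1\ge(ch/2)^{2^{D-1}}$. So $h|\pi_0^\star|^2\ge(ch/2)^{2^D}$ when the root is positive, and $\pi_0^\star=0$ when it is negative. Since $X_k=1$ for $k<K$, we have $\err^2=\E\sum_kh|\pi_k^\star|^2$. By oddness of $\mathsf T$, the sign visited at each depth $k\ge1$ is uniform, whatever the sign of the root. The later dates therefore contribute equally in the two cases. The two idealized errors $\err_\pm\le\sqrt2$ thus satisfy $\err_+^2-\err_-^2\ge(ch/2)^{2^D}$. For a small enough $c_0$,
\begin{equation}\label{eq:sep}
\err_+-\err_-\ge8\varepsilon_D .
\end{equation}

\emph{Step 4: finite $R$.}
Fix $n$ and $D$. The number of sibling groups is polynomial in $R$. By Hoeffding's inequality, with probability tending to one, every group's average sign is within $R^{-1/3}$ of its mean.

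On this event, backward induction over the finitely many dates shows that the objectives at all nodes are within $o(1)$ of their idealized versions, uniformly on $\cK$ and over nodes. Indeed, each objective is a combination of the $2^\nu$ group averages of the next values, with bounded coefficients, and minimization is $1$-Lipschitz in the uniform norm. Strong convexity then gives uniform convergence of the minimizers. On the same event, the probability of visiting a positive node at any depth $k\ge1$ tends to $1/2$.

We may therefore fix $R$ so that, for either root sign $\sigma$, we have $|\err-\err_\sigma|\le\varepsilon_D$ with probability at least $9/10$. A radius as in the theorem lies in $[\err,\err+3\varepsilon_D]$. By \eqref{eq:sep}, comparing it with $\err_-+5\varepsilon_D$ identifies either root sign with probability at least $3/4-1/10>1/2$.

\emph{Step 5: few leaves reveal nothing.}
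Let $p=\lfloor t/d\rfloor\ge c\sqrt n$. We claim that the joint law of the signs of any fewer than $p^j$ leaves below a node of height $j$ does not depend on that node's sign. For $j=0$ the set is empty.

For $j\ge1$, fix a pattern of signs on such a set, and condition on the node's $\xi$. The children's subtrees are then independent. By induction, a child with fewer than $p^{j-1}$ of the chosen leaves contributes a constant factor to the probability of the pattern. There are fewer than $p$ other children, and each contributes a factor affine in $\mathsf T(\xi^\top\mathsf s/\nu)$. The probability is thus a polynomial in $\xi$ of degree at most $pd\le t$. It has the same mean on both cosets, which proves the claim.

Each call reveals at most one leaf sign. Condition on the procedure's own randomness and on the randomness of all other transitions. The procedure is then a decision tree on leaf signs. With fewer than $p^D$ calls, each of its branches is a pattern on fewer than $p^D$ leaves. By the claim, its output has the same law under both root signs. This contradicts Step 4. The budget is therefore at least $p^D\ge(c_0\sqrt n)^D$, after decreasing $c_0$ if necessary. \qed

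\begin{thebibliography}{99}\small

\bibitem[Bank and Smith(1993)]{BankSmith1993}
Bank, R. E. and R. K. Smith (1993). A posteriori error estimates based on hierarchical bases. \emph{SIAM Journal on Numerical Analysis} 30, 921--935.

\bibitem[Beck et al.(2020)]{BJK2020}
Beck, C., A. Jentzen, and T. Kruse (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.

\bibitem[Belomestny et al.(2015)]{BLS2015}
Belomestny, D., M. Ladkau, and J. Schoenmakers (2015). Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. \emph{SIAM/ASA Journal on Uncertainty Quantification} 3, 460--483.

\bibitem[Brown and Smith(2014)]{BS2014}
Brown, D. B. and J. E. Smith (2014). Information relaxations, duality, and convex stochastic dynamic programs. \emph{Operations Research} 62, 1394--1415.

\bibitem[Burke and Mor\'e(1988)]{BM1988}
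Burke, J. V. and J. J. Mor\'e (1988). On the identification of active constraints. \emph{SIAM Journal on Numerical Analysis} 25, 1197--1211.

\bibitem[Cvitani\'c and Karatzas(1992)]{CK1992}
Cvitani\'c, J. and I. Karatzas (1992). Convex duality in constrained portfolio optimization. \emph{Annals of Applied Probability} 2, 767--818.

\bibitem[Delbaen and Tang(2010)]{DT2010}
Delbaen, F. and S. Tang (2010). Harmonic analysis of stochastic equations and backward stochastic differential equations. \emph{Probability Theory and Related Fields} 146, 291--336.

\bibitem[Giles(2008)]{Giles2008}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research} 56, 607--617.

\bibitem[Gomes et al.(2026)]{GGKTZ2026}
Gomes, D. A., X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang (2026). Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678.

\bibitem[Haugh et al.(2006)]{HKW2006}
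Haugh, M. B., L. Kogan, and J. Wang (2006). Evaluating portfolio policies: a duality approach. \emph{Operations Research} 54, 405--418.

\bibitem[Huh(2026)]{Huh2026}
Huh, J. (2026). From value bounds to policy-distance and active-face certificates: same-grid duality for constrained dynamic portfolios. arXiv:2608.05901.

\bibitem[Huh et al.(2026)]{HKJ2026}
Huh, J., Y. Kim, and S. Jeong (2026). Self-consistent adjoint policy iteration for constrained dynamic portfolio choice. arXiv:2608.17808.

\bibitem[Kerimkulov et al.(2020)]{KSS2020}
Kerimkulov, B., D. \v{S}i\v{s}ka, and \L. Szpruch (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM Journal on Control and Optimization} 58, 1314--1340.

\bibitem[Nemirovski and Yudin(1983)]{NY1983}
Nemirovski, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

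\bibitem[Picarelli and Reisinger(2020)]{PR2020}
Picarelli, A. and C. Reisinger (2020). Duality-based a posteriori error estimates for some approximation schemes for optimal investment problems. arXiv:2001.01110.

\bibitem[Possama{\"\i} and Tangpi(2024)]{PT2024}
Possama{\"\i}, D. and L. Tangpi (2024). A policy iteration algorithm for non-Markovian control problems. arXiv:2409.04037.

\bibitem[Puterman and Brumelle(1979)]{PB1979}
Puterman, M. L. and S. L. Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research} 4, 60--69.

\bibitem[{\c S}en et al.(2026)]{SHK2026}
{\c S}en, B., Y. Hu, and D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

\bibitem[Sherstov(2013)]{Sherstov2013}
Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. \emph{SIAM Journal on Computing} 42, 2329--2374.

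\bibitem[Sun et al.(2026)]{SWB2026}
Sun, Y., G. Wang, and J. Blanchet (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

\bibitem[Syed and Wang(2023)]{SW2023}
Syed, Y. and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
\end{document}
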